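\documentclass[11pt, reqno]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
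\newcommand{\fro}[1]{\left\lVert #1 \right\rVert_F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Matrix Multiplication via a Single Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast matrices can be multiplied by an algorithm that copies their entries into vectors, convolves the vectors, and sums coefficients of the result. Uffenheimer and Weinstein \cite{UW25} gave such an algorithm with runtime $O(n^{2.89})$. We lower the runtime to $O(n^{2.343})$. Our algorithm is exact and deterministic, and computes \emph{one} product of univariate polynomials by the Fast Fourier Transform (FFT). Every nonzero coefficient of the two factors is an entry of an input matrix, and every output is a signed sum of coefficients of the product. If these sums may not contain minus signs, we obtain $O(n^{2.489})$.

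The earlier algorithm applies the simultaneous triple product property to the blocks of the input. We show that this method cannot match our exponent without also proving $\omega<2.16$. Combined with sketching, our construction approximates $\bA\bB$ in $O(rn^2)$ time with normalized squared error $O(r^{-2.9})$, in place of $O(r^{-1.1})$. For every fixed $K$, the error is $O(r^{-K})$ as long as $r$ is at most a small power of $n$.
\end{abstract}

\section{Introduction}

The cost of multiplying two $n\times n$ matrices governs much of numerical computation and of algorithm design. Starting with Strassen \cite{Str69}, \emph{fast matrix multiplication} (FMM) has pushed the exponent $\omega$ of this problem well below $3$. Refinements of the Coppersmith--Winograd method \cite{CW90} reached about $2.371$ \cite{DEK26}, and a recent preprint of OpenAI proves $\omega\le 9/4$ \cite{Ope26} (see \cite{Li26,ABZ26} for expositions). These bounds become algorithms through recursion: the entries pass through many rounds of linear combinations before and after they are multiplied.

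A separate line of work asks what can be done without such recursion. For Boolean matrices, ``combinatorial'' algorithms in the traditional sense save only a subpolynomial factor over $n^3$ \cite{AFKLM24,CLW26}. The situation changes if the FFT is allowed as a primitive. Uffenheimer and Weinstein \cite{UW25}, who credit the observation to Pratt, used a construction of Cohn, Kleinberg, Szegedy and Umans \cite{CKSU05} to compute $\bA\bB$ in $O(n^{2.89})$ time by aggregating convolutions in $\Z_m^k$. The best choice of their parameters gives an exponent of about $2.85$, and they remark that other constructions of the same kind may do better.

Their algorithm does no arithmetic on the entries before convolving them. We keep this restriction, since it is what makes the question meaningful. If arbitrary linear maps were allowed before and after the convolution, then every bilinear algorithm with $R$ multiplications could be written as a convolution of length $R$.

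The same question arises for \emph{approximate matrix multiplication} (AMM), where one has $O(rn^2)$ time to output a matrix $\bC$ with
\begin{equation}\label{eq:amm}
\E\fro{\bC-\bA\bB}^2\le O\left(r^{-K}\right)\fro{\bA}^2\fro{\bB}^2. \tag{AMM error}
\end{equation}
Sampling and sketching give $K=1$ \cite{DKM06,Sar06,CW13}. Sketching followed by the convolution algorithm of \cite{UW25} gives $K=1.1$.

\subsection{Our Contributions}

Our main result lowers the exponent from $2.89$ to $2.343$, and uses one convolution in a cyclic group.

\begin{theorem}[MM via One Convolution]\label{thm:main}
There is an exact, deterministic algorithm that multiplies $n\times n$ matrices $\bA,\bB$ in $O(n^{2.343})$ time, and consists of three steps:
\begin{enumerate}
\item Write down univariate polynomials $P_\bA$ and $P_\bB$, in which every coefficient is either $0$ or an entry of $\bA$ (respectively, of $\bB$).
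\item Compute $P_\bA P_\bB$ by FFT.
\item Output each entry of $\bA\bB$ as a signed sum of coefficients of $P_\bA P_\bB$.
\end{enumerate}
The positions and signs depend only on $n$, and the resulting identity holds over every ring.
\end{theorem}

This is not a new bound on $\omega$. It shows that a single polynomial product, with no pre-additions and no recursive calls, is asymptotically faster than the Coppersmith--Winograd algorithm and comes within $0.093$ of the exponent $9/4$. The algorithm of \cite{UW25} uses no minus signs when it aggregates. Under this further restriction we still get below $5/2$.

\begin{theorem}[MM Without Subtractions]\label{thm:monotone}
Theorem~\ref{thm:main} holds with all signs positive and runtime $O(n^{2.489})$. The identity then holds over every semiring, including the Boolean one.
\end{theorem}

For AMM, Theorem~\ref{thm:main} gives $K=2.9$. A rectangular form of the construction shows that no fixed power of $r$ limits the speed--accuracy tradeoff of convolutions.

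\begin{theorem}[Faster AMM, Informal version of Theorem~\ref{thm:amm}]\label{thm:amm-informal}
A sparse sketch followed by convolutions achieves \eqref{eq:amm} with $K=2.9$ for all $r\ge1$. It achieves any fixed integer $K\ge4$ for $r\le n^{2/(K\log_2(2K))}$.
\end{theorem}

The algorithm of \cite{UW25} is based on the \emph{simultaneous triple product property} (STPP). Our last result explains why we do not simply substitute a better STPP construction into it.

\begin{theorem}[STPP Lower Bound, Informal version of Theorem~\ref{thm:stpp}]\label{thm:stpp-informal}
An algorithm that splits $\bA\bB$ into block products, and computes them by STPP convolutions in abelian groups, needs groups of total order at least $n^{9/(6-\omega)}$.
\end{theorem}

Thus an exponent below $12/5$ by that method would prove $\omega<9/4$, and the exponent $2.343$ would prove $\omega<2.16$.

\subsection{Technical Overview}

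We describe the main ideas and say where each borrowed ingredient comes from.

\paragraph{Channels.}
An STPP construction turns one convolution into many independent matrix products. The algorithm of \cite{UW25} spends these products on the schoolbook block algorithm, which is wasteful. FMM spends them on a recursive algorithm, which needs dense pre-additions. We take a third route. A \emph{scheme} turns $M$ independent convolutions, called \emph{channels}, into $M$ independent matrix products. As the two numbers are equal, the products made by one copy of a scheme can serve as the channels of the next. A chain of $\ell$ copies of a scheme for $q\times q$ matrices in a group $H$ multiplies $q^\ell\times q^\ell$ matrices with $M$ convolutions in $H^\ell$.

Chaining of this kind goes back to the proof of the asymptotic sum inequality \cite{Sch81} (see also \cite[Lemma~2.6]{Li26}). There only the number of multiplications matters. We must also pay for every nonzero entry of the fully expanded encoding and decoding maps, and no two input entries may share a coefficient. Our contributions are a scheme whose maps are very sparse, and a general way to remove the sharing.

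\subsubsection{A Sparse Scheme}

Consider the algebra $\C[\Z_m]\times\C[\Z_m]$, which consists of two channels and has dimension $2m$. If either factor of a product is the unit, the product equals the other factor. We read the product through the $2m-1$ independent linear forms that vanish on the unit, so nothing is seen when both factors are the unit. This is a realization of Strassen's tensor \cite{Str87}, related to the two families construction of \cite[Section~4]{CKSU05}. It is very sparse. The unit has two nonzero coordinates, one of the linear forms has two, and all other vectors involved have one.

Now take $d$ such ``digits''. They use $2^d$ channels, and there are about $2^d$ ways to choose which factor supplies the unit in each digit. Each choice gives a matrix product, but these products share one of their three matrices. The separation lemma of \cite[Proposition~3.1]{Ope26} makes them independent. It costs a factor of about $2^d$ in the group order, and it enlarges one dimension of each product by the same factor. So we get back as many products as we used channels. The combinatorial form of the separation lemma appears in \cite[Lemma~2.3]{Li26} and \cite[Proposition~3.5]{ABZ26}. Both papers observe that, with recursion, it gives $\omega<2.322$ from Strassen's tensor. This is the closest earlier construction to ours. We prove the case of the lemma that we need.

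For example, take $m=4$ and symmetrize over the three matrices. Per digit, the matrix side grows by a factor $14$, the group order by $8^3=512$, and the number of nonzero entries by less than $433$. This already gives the exponent $\log_{14}512<2.364$. Mixing $m=3$ with $m=4$ gives $2.343$.

\subsubsection{Removing the Pre-Additions}

In a chain, several input entries may be sent to the same coefficient. To prevent this we translate the two factors in each channel by opposite random amounts, which leaves their convolution unchanged. If one matrix has at most $|H|$ nonzero entries in the encoding, over all channels together, then few of them land on the same element of $H$. A slightly larger group separates those few. An element of $H^\ell$ can then be decoded from its last coordinate to its first, so it holds at most one input entry. The random choice is made once, for an object of constant size, and the algorithm is deterministic.

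\section{Preliminaries}

We write $[n]=\{0,\dots,n-1\}$, and $\log$ has base $2$. The product of an $n_1\times n_2$ matrix $\bA$ and an $n_2\times n_3$ matrix $\bB$ is denoted $\ip{n_1,n_2,n_3}$. Runtime counts arithmetic operations in $\C$ and operations on $O(\log n)$-bit indices. The FFT multiplies polynomials of degree less than $L$ in $O(L\log L)$ time.

\subsection{Formulas and Schemes}

\begin{definition}[Convolution Formula]\label{def:formula}
A \emph{convolution formula} of size $L$ for $\ip{n_1,n_2,n_3}$ consists of
\begin{enumerate}
\item polynomials $P_\bA(X),P_\bB(X)$ of degree less than $L$, each of whose coefficients is $0$ or a specified entry of $\bA$ (respectively, $\bB$);
\item an expression of each $(\bA\bB)_{i,k}$ as a sum of coefficients of $P_\bA P_\bB$ with signs $\pm1$, with at most $L$ summands over all $(i,k)$, counting repetitions.
\end{enumerate}
The expressions must be identities of bilinear forms over $\Z$. The formula is \emph{positive} if all signs are $+1$.
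\end{definition}

Such an identity holds over every ring. In a positive formula nothing cancels, so it holds over every semiring. Setting entries to zero gives a formula for any smaller dimensions.

Let $H$ be a finite abelian group, given as a product of $\kappa$ cyclic groups. For functions $f_1,f_2,f_3$ on $[M]\times H$, put
$$\ip{f_1;f_2;f_3}=\sum_{c\in[M]}\ \sum_{x+y+z=0}f_1(c,x)\,f_2(c,y)\,f_3(c,z).$$
Let $\lambda$ be a formal variable.

\begin{definition}[Scheme]\label{def:scheme}
A \emph{scheme} $\cS$ for $\ip{n_1,n_2,n_3}$ with $M$ channels in $H$ consists of three tables of functions
$$\bU_{h,i,j},\ \bV_{h,j,k},\ \bW_{h,k,i}:\ [M]\times H\to\{0\}\cup\{\pm\lambda^w\mid w\in\Z\},$$
indexed by $h\in[M]$, $i\in[n_1]$, $j\in[n_2]$, $k\in[n_3]$, with two properties.
\begin{enumerate}
\item[(S1)] $\ip{\bU_{g,i,j};\bV_{h,j',k};\bW_{h',k',i'}}$ is a polynomial in $\lambda$. Its constant coefficient is $1$ if $g=h=h'$ and $(i,j,k)=(i',j',k')$, and is $0$ otherwise.
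\item[(S2)] For each $(h,c,x)$, at most one pair $(i,j)$ has $\bU_{h,i,j}(c,x)\ne0$. The same holds for $\bV$ and $\bW$.
\end{enumerate}
\end{definition}

A nonzero entry $\bU_{h,i,j}(c,x)=\pm\lambda^w$ is a \emph{term} of $\bU$, with \emph{label} $h$, \emph{channel} $c$, \emph{position} $x$ and \emph{degree} $w$. Let $\|\bU\|$ be the largest number of terms of $\bU$ with a common label. We use the same notions for $\bV$ and $\bW$, and set
$$\cost(\cS)=2^\kappa\cdot\max\{|H|,\|\bU\|,\|\bV\|,\|\bW\|\}.$$
A scheme is \emph{positive} if all its terms have sign $+$.

\begin{definition}[Plain Scheme]
A scheme is \emph{plain} if all terms have degree $0$, all terms of $\bU$ and $\bV$ equal $+1$, and in each of $\bU$ and $\bV$, distinct terms with the same label have distinct positions.
\end{definition}

The last condition is stronger than (S2), because it also compares terms in different channels.

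\subsection{Constructions}\label{sec:constructions}

\paragraph{Rotations and Products.}
If $(\bU,\bV,\bW)$ is a scheme for $\ip{n_1,n_2,n_3}$, then its \emph{rotation} $(\bV,\bW,\bU)$ is a scheme for $\ip{n_2,n_3,n_1}$. The \emph{product} $\cS\otimes\cS'$ has the tables $\bU\otimes\bU'$, $\bV\otimes\bV'$, $\bW\otimes\bW'$. Its labels, indices, channels and positions are pairs, and its entries are products of entries. The polynomials in (S1) multiply, and (S2) is inherited. So $\cS\otimes\cS'$ is a scheme for $\ip{n_1n_1',n_2n_2',n_3n_3'}$ with $MM'$ channels in $H\times H'$, and $\|\bU\otimes\bU'\|=\|\bU\|\,\|\bU'\|$. Both operations preserve positivity.

\paragraph{Two-Channel Digits.}
Fix $m\ge2$. We use the alphabet $\Sigma=(\{0,1\}\times\{1,\dots,m-1\})\cup\{\star\}$, which has $2m-1$ letters, and an additional \emph{blank} symbol $\circ$. Write $\delta_\sigma$ for the indicator function of a point $\sigma\in\{0,1\}\times[m]$. Define functions on $\{0,1\}\times[m]$ by $u_\sigma=v_\sigma=\delta_\sigma$ for $\sigma\in\Sigma\setminus\{\star\}$, and
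$$u_\star=\delta_{(0,0)}-\delta_{(1,0)},\qquad v_\star=\delta_{(0,0)},\qquad v_\circ=\delta_{(0,0)}+\delta_{(1,0)}.$$
For all $\sigma,\sigma'\in\Sigma$ we have
\begin{equation}\label{eq:dual}
\sum_{\gamma,s}u_\sigma(\gamma,s)\,v_{\sigma'}(\gamma,s)=\mathbf 1[\sigma=\sigma'],\qquad u_\sigma(0,0)+u_\sigma(1,0)=0.
\end{equation}
For $c\in[2^d]$, $x\in\Z_{m^d}$ and a \emph{place} $t\in[d]$, let $c_t$ be the $t$-th bit of $c$ and $x_t$ the $t$-th base-$m$ digit of $x$. Place $0$ is the least significant. For words $\xi\in\Sigma^d$ and $\eta,\zeta\in(\Sigma\cup\{\circ\})^d$, put
$$u_\xi(c,x)=\prod_{t\in[d]}u_{\xi_t}(c_t,x_t),\qquad v_\eta(c,x)=\prod_{t\in[d]}v_{\eta_t}(c_t,x_t),$$
$$\Phi(\xi,\eta,\zeta)=\sum_{c\in[2^d]}\ \sum_{y,z\in\Z_{m^d}}u_\xi(c,y+z)\,v_\eta(c,y)\,v_\zeta(c,z).$$
Call a place $t$ \emph{good} if exactly one of $\eta_t,\zeta_t$ is blank.

\begin{lemma}\label{lem:digits}
(a) If all places are good, then $\Phi(\xi,\eta,\zeta)=1$ when $\xi_t$ is the non-blank one of $\eta_t,\zeta_t$ for every $t$, and $\Phi(\xi,\eta,\zeta)=0$ otherwise.

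(b) If $\eta_t=\zeta_t=\circ$ and all places below $t$ are good, then $\Phi(\xi,\eta,\zeta)=0$.
\end{lemma}
\begin{proof}
Since $v_\circ(\gamma,s)=\mathbf 1[s=0]$, we may restrict the sum to those $y$ and $z$ that have digit $0$ at the blank places of $\eta$ and $\zeta$, respectively. All factors $v_\circ$ are then $1$. In (a), the addition $y+z$ has no carries. The sum therefore factors over the places, and the first identity in \eqref{eq:dual} evaluates each factor. In (b), no carry enters place $t$, so $(y+z)_t=0$. The only factor that depends on $c_t$ is $u_{\xi_t}(c_t,0)$, and its sum over $c_t$ is $0$ by the second identity in \eqref{eq:dual}.
\end{proof}

\section{Matrix Multiplication via One Convolution}\label{sec:exact}

We first build a scheme. We then show how to make any scheme plain, and how to turn a plain scheme into a convolution formula.

\subsection{The Basic Scheme}

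\begin{lemma}\label{lem:basic}
Let $m\ge2$, let $d\ge2$ be even, and let $0\le p<1$ be such that $pd/2$ is an integer. Put
$$M=2^d,\qquad Q=\binom{d/2}{pd/2}(2m-2)^{(1-p)d/2}.$$
There is a scheme $\cB(m,p,d)$ for $\ip{Q,Q,M}$ with $M$ channels in $H=\Z_{m^d}\times\Z_{3M}\times\Z_{d+1}$, such that
$$\|\bU\|=Q^2\,2^{pd},\qquad\|\bV\|=\|\bW\|=QM\,2^{d/2}.$$
It is positive if $p=0$.
\end{lemma}
\begin{proof}
Order the subsets of $[d]$ of size $d/2$ lexicographically: $I$ precedes $I'$ if the least element of their symmetric difference lies in $I'$. List them in this order as $I_0,I_1,\dots$. There are $\binom{d}{d/2}\ge M/(d+1)$ of them, so $I(h)=I_{\lfloor h/(d+1)\rfloor}$ is defined for every $h\in[M]$.

The indices $i,j$ range over the $Q$ words in $\Sigma^{d/2}$ with exactly $pd/2$ stars, and $k$ ranges over $[M]$. Let $[j|i]_h$ be the word of length $d$ that has $j$ in the places of $I(h)$ and $i$ in the other places, each written in increasing order of places. In this notation $\circ$ stands for the word of $d/2$ blanks. For $c\in[M]$ and $x,y,z\in\Z_{m^d}$, define
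\begin{align*}
\bU_{h,i,j}\big(c,(-x,\ 2h,\ 0)\big)&=\lambda^{h^2}\,u_{[j|i]_h}(c,x),\\
\bV_{h,j,k}\big(c,(y,\ k-h,\ h)\big)&=\lambda^{2M^2h+hk-h^2}\,v_{[j|\circ]_h}(c,y),\\
\bW_{h,k,i}\big(c,(z,\ -k-h,\ -h)\big)&=\lambda^{-2M^2h-hk}\,v_{[\circ|i]_h}(c,z),
\end{align*}
and let all other entries be zero. The second coordinate and the quadratic parts of the degrees implement the separation lemma of \cite{Ope26}.

We check (S1). The quantity $\ip{\bU_{g,i,j};\bV_{h,j',k};\bW_{h',k',i'}}$ vanishes unless the second and the third coordinates sum to zero. Since $|2g+k-k'-h-h'|<3M$, this means
\begin{equation}\label{eq:constraints}
2g+k-k'=h+h'\qquad\text{and}\qquad h\equiv h'\pmod{d+1}.
\end{equation}
When \eqref{eq:constraints} holds, the quantity equals
$$\lambda^{w}\cdot\Phi\big([j|i]_g,\ [j'|\circ]_h,\ [\circ|i']_{h'}\big),\qquad w=2M^2(h-h')+g^2+hk-h^2-h'k'.$$
The second word is blank exactly outside $I(h)$, and the third is blank exactly inside $I(h')$. There are three cases.
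\begin{itemize}
\item If $h<h'$, the congruence in \eqref{eq:constraints} shows that $I(h)$ strictly precedes $I(h')$. At the least place where these sets differ, both words are blank, and all lower places are good. So $\Phi=0$ by Lemma~\ref{lem:digits}(b).
\item If $h>h'$, then $w\ge2M^2-2(M-1)^2>0$.
\item If $h=h'$, then $k-k'=2(h-g)$, so $w=g^2-h^2+2h(h-g)=(g-h)^2$. This is positive unless $g=h$. If $g=h$, then $k=k'$, and Lemma~\ref{lem:digits}(a) gives $\Phi=\mathbf 1[i=i',\,j=j']$.
\end{itemize}
Conversely, $g=h=h'$ and $k=k'$ imply \eqref{eq:constraints}. This proves (S1).

The functions $u_\sigma$ for $\sigma\in\Sigma$ have pairwise disjoint supports, and so do the functions $v_\sigma$ for $\sigma\in\Sigma$. The label of a term determines its blank places. Its channel and the first coordinate of its position then determine the letters in all other places. In $\bV$ and $\bW$, the second coordinate determines $k$. This proves (S2).

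Finally, $u_{[j|i]_h}$ has $2^{pd}$ nonzero values, since each star contributes a factor $2$. Each of $v_{[j|\circ]_h}$ and $v_{[\circ|i]_h}$ has $2^{d/2}$ nonzero values, since each blank contributes a factor $2$. Minus signs come only from $u_\star$, which is unused when $p=0$.
\end{proof}

\subsection{Making a Scheme Plain}

\begin{lemma}\label{lem:plain}
Let $\cS$ be a scheme for $\ip{n_1,n_2,n_3}$. For every $N\ge1$ there is a plain scheme for $\ip{n_1^N,n_2^N,n_3^N}$ of cost $O(N^3)\cdot\cost(\cS)^N$, where the implied constant depends only on $\cS$. It is positive if $\cS$ is.
\end{lemma}
\begin{proof}
Let $\cS$ have $M$ channels in $H$, and write $\cost(\cS)=2^\kappa C$. Let $w_0$ bound the absolute values of its degrees. The power $\cS^{\otimes N}$ has $M^N$ channels in $H^N$. Each of its tables has at most $C^N$ terms per label, and its degrees lie in $[-Nw_0,Nw_0]$. We modify it in three steps, each of which preserves (S2).

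\emph{Step 1: removing $\lambda$.} This is Bini's coefficient extraction \cite{Bin80}, carried out inside the group. Put
$$R=\max\{3Nw_0+1,\ \lceil(C/|H|)^N\rceil\},\qquad H_1=H^N\times\Z_R.$$
Then $C^N\le|H_1|=O(N)\,C^N$. Replace each term $\pm\lambda^w$ at position $x$ by a term $\pm1$ at position $(x,w\bmod R)$. Three degrees sum to $0$ modulo $R$ only if they sum to $0$. So each polynomial in (S1) is replaced by its constant coefficient.

\emph{Step 2: spreading the terms.} For each channel $c$, choose $\rho(c)\in H_1$ independently and uniformly. Add $\rho(c)$ to the positions of all terms of $\bU$ in channel $c$, and subtract it from the positions of all terms of $\bV$ in channel $c$. This does not change the quantities in (S1).

Fix a label $h$ and an element $x\in H_1$. By (S2), each channel $c$ has at most one term of $\bU$ with label $h$ that lands on $x$. Let $\pi_c$ be the probability that it has one. These events are independent over $c$, and $\sum_c\pi_c\le C^N/|H_1|\le1$. Hence at least $\mu$ of them occur with probability at most $(\sum_c\pi_c)^\mu/\mu!\le1/\mu!$. The same holds for $\bV$. Let $\mu$ be the least integer with $\mu!>2M^N|H_1|$, so that $\mu=O(N)$. By a union bound, we can fix $\rho$ so that in each of $\bU$ and $\bV$, fewer than $\mu$ terms have any given label and position.

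\emph{Step 3: removing collisions and signs.} Put $H_2=H_1\times\Z_{2\mu}\times\Z_{2\mu}$. For each label $h$ and position $x$, assign distinct numbers $\alpha\in[2\mu]$ to the terms of $\bU$ with this label and position. Use even numbers for positive terms and odd numbers for negative terms. Replace each such term by a term $+1$ at $(x,\alpha,0)$. In the same way, replace each term of $\bV$ at $y$ by a term $+1$ at $(y,0,\beta)$. Replace each term of $\bW$, with position $z$ and sign $\epsilon$, by the $4\mu^2$ terms
$$(-1)^{\alpha+\beta}\epsilon\quad\text{at position}\quad(z,-\alpha,-\beta),\qquad\alpha,\beta\in[2\mu].$$
Labels, indices and channels are kept. Each triple of old terms whose positions sum to zero gives exactly one such triple of new terms, with the same product, and no other triples arise. So (S1) still holds, and the scheme is now plain. If $\cS$ is positive, then only even $\alpha,\beta$ occur in $\bU,\bV$. In that case we keep only even $\alpha,\beta$ in $\bW$, and the result is positive.

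The group $H_2$ has $\kappa N+3$ cyclic factors and order $O(N^3)\,C^N$. Each table has at most $4\mu^2C^N$ terms per label. The bound on the cost follows.
\end{proof}

\subsection{From a Plain Scheme to One Polynomial Product}

\begin{lemma}\label{lem:chain}
Let $\cS$ be a plain scheme for $\ip{n_1,n_2,n_3}$ with $M$ channels. For every $\ell\ge1$ there is a convolution formula for $\ip{n_1^\ell,n_2^\ell,n_3^\ell}$ of size $M^2\cost(\cS)^\ell$. It is positive if $\cS$ is. For fixed $\cS$, it can be written down and evaluated in $O(\ell\cdot\cost(\cS)^\ell)$ time.
\end{lemma}
\begin{proof}
Index rows and columns by tuples $\bi\in[n_1]^\ell$, $\bj\in[n_2]^\ell$, $\bk\in[n_3]^\ell$. For $\bx\in H^\ell$, define
\begin{equation}\label{eq:chain}
\bU^{(\ell)}_{h,\bi,\bj}(c,\bx)=\sum_{\substack{c_0,\dots,c_\ell\in[M]\\ c_0=c,\ c_\ell=h}}\ \prod_{t=1}^{\ell}\bU_{c_t,i_t,j_t}(c_{t-1},x_t),
\end{equation}
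where subscripts now denote the entries of a tuple. Define $\bV^{(\ell)}$ and $\bW^{(\ell)}$ in the same way.

\emph{Correctness.} We claim that
\begin{equation}\label{eq:chain-identity}
\ip{\bU^{(\ell)}_{g,\bi,\bj};\bV^{(\ell)}_{h,\bj',\bk};\bW^{(\ell)}_{h',\bk',\bi'}}=\mathbf 1\big[g=h=h',\ (\bi,\bj,\bk)=(\bi',\bj',\bk')\big].
\end{equation}
For $\ell=1$ this is (S1), since all degrees are $0$. For the inductive step, note that
$$\bU^{(\ell+1)}_{g,(\bi,i),(\bj,j)}\big(c,(\bx,x)\big)=\sum_{f\in[M]}\bU^{(\ell)}_{f,\bi,\bj}(c,\bx)\,\bU_{g,i,j}(f,x),$$
and similarly for the other two tables. So the left side of \eqref{eq:chain-identity} for $\ell+1$ equals
$$\sum_{f,f',f''}\ip{\bU^{(\ell)}_{f,\bi,\bj};\bV^{(\ell)}_{f',\bj',\bk};\bW^{(\ell)}_{f'',\bk',\bi'}}\sum_{x+y+z=0}\bU_{g,i,j}(f,x)\,\bV_{h,j',k}(f',y)\,\bW_{h',k',i'}(f'',z).$$
By induction this is $\mathbf 1[(\bi,\bj,\bk)=(\bi',\bj',\bk')]\cdot\ip{\bU_{g,i,j};\bV_{h,j',k};\bW_{h',k',i'}}$, which proves the claim.

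We use only the label $0$. For $c\in[M]$, define functions on $H^\ell$ by
$$a_c(\bx)=\sum_{\bi,\bj}\bU^{(\ell)}_{0,\bi,\bj}(c,\bx)\,\bA_{\bi,\bj},\qquad b_c(\by)=\sum_{\bj,\bk}\bV^{(\ell)}_{0,\bj,\bk}(c,\by)\,\bB_{\bj,\bk}.$$
Expanding the convolutions and applying \eqref{eq:chain-identity} gives
\begin{equation}\label{eq:decode}
(\bA\bB)_{\bi,\bk}=\sum_{c\in[M]}\ \sum_{\bz\in H^\ell}\bW^{(\ell)}_{0,\bk,\bi}(c,\bz)\cdot(a_c*b_c)(-\bz).
\end{equation}

\emph{No pre-additions.} A \emph{path} in a table is a sequence of terms $\tau_1,\dots,\tau_\ell$ in which $\tau_\ell$ has label $0$, and the label of $\tau_{t-1}$ is the channel of $\tau_t$ for all $t>1$. The position and indices of a path are the tuples formed by those of its terms. Its channel is the channel of $\tau_1$, and its sign is the product of the signs of its terms. The paths in $\bU$ are exactly the nonzero summands of \eqref{eq:chain} with $h=0$. There are at most $\|\bU\|^\ell$ of them, and similarly for $\bV$ and $\bW$.

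A path in $\bU$ is determined by its position $\bx$. Indeed, $\tau_\ell$ has label $0$ and position $x_\ell$, which identifies it because $\cS$ is plain. Its channel is the label of $\tau_{\ell-1}$, which is then identified by $x_{\ell-1}$, and so on. All these terms equal $+1$. Hence each $a_c(\bx)$ is $0$ or a single entry of $\bA$. The same holds for $b_c$ and $\bB$.

\emph{One variable.} We finish by Kronecker substitution. Write $H^\ell=\prod_{s=1}^{\kappa\ell}\Z_{m_s}$, and put $D=\prod_s2m_s=(2^\kappa|H|)^\ell$. Represent the integers in $[D]$ in the mixed radix $(2m_s)_s$. Let $\phi(\bx)\in[D]$ be the integer whose $s$-th digit is the $s$-th cyclic coordinate of $\bx$, taken in $[m_s]$. Let $E(\bx)\subseteq[D]$ consist of the $2^{\kappa\ell}$ integers obtained from $\phi(\bx)$ by adding either $0$ or $m_s$ to the $s$-th digit, for each $s$. The addition $\phi(\bx)+\phi(\by)$ has no carries. Its result lies in $[D]$, and lies in $E(\bz)$ if and only if $\bx+\by=\bz$. Put
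$$P_\bA=\sum_{c,\bx}a_c(\bx)\,X^{\phi(\bx)+cD},\qquad P_\bB=\sum_{c,\by}b_c(\by)\,X^{\phi(\by)+cMD}.$$
In each sum the exponents are distinct and less than $M^2D$. For $c,c',c''\in[M]$, we have $c'+c''M=c(M+1)$ only if $c'=c''=c$. Therefore
\begin{equation}\label{eq:kronecker}
(a_c*b_c)(\bz)=\sum_{e\in E(\bz)}\big[X^{e+c(M+1)D}\big]\,P_\bA P_\bB,
\end{equation}
where $[X^t]P$ is the coefficient of $X^t$ in $P$. Substituting \eqref{eq:kronecker} into \eqref{eq:decode} gives $2^{\kappa\ell}$ summands for each path in $\bW$, each with the sign of that path. Their total number is at most $(2^\kappa\|\bW\|)^\ell\le\cost(\cS)^\ell$.

Each path and each summand can be listed in $O(\ell)$ time. The FFT takes $O(\ell\cdot\cost(\cS)^\ell)$ time.
\end{proof}

The resulting algorithm is spelled out in Appendix~\ref{app:algorithm}.

\begin{corollary}\label{cor:master}
Fix a scheme $\cS$ for $\ip{n_1,n_2,n_3}$ and a number $\Gamma>\cost(\cS)$. For every integer $e\ge1$, there is a convolution formula for $\ip{n_1^e,n_2^e,n_3^e}$ that can be written down and evaluated deterministically in $O(\Gamma^e)$ time. It is positive if $\cS$ is.
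\end{corollary}
\begin{proof}
Choose $\Gamma_0$ with $\cost(\cS)<\Gamma_0<\Gamma$. For a large enough constant $N$, Lemma~\ref{lem:plain} gives a plain scheme of cost at most $\Gamma_0^N$. It is a finite object that does not depend on $e$, and the translations in it can be found by exhaustive search. Apply Lemma~\ref{lem:chain} to it with $\ell=\lceil e/N\rceil$, and pad the matrices with zeros. The time is $O(e\,\Gamma_0^e)=O(\Gamma^e)$.
\end{proof}

\subsubsection*{Runtime Analysis}

Put
$$\theta=\theta(m,p)=p\log\frac1p+(1-p)\log\frac{2m-2}{1-p},$$
where the first summand is $0$ if $p=0$. The standard entropy bounds for a binomial coefficient give
\begin{equation}\label{eq:Q}
\frac{2^{\theta d/2}}{d+1}\le Q\le2^{\theta d/2}.
\end{equation}
Let $\cT(m,p,d)$ be the product of the three rotations of $\cB(m,p,d)$. It is a scheme for square matrices of side $q=Q^2M$. Its group has $9$ cyclic factors and order $(3d+3)^3(2m)^{3d}$. The number of terms per label in each of its tables is
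$$Q^22^{pd}\cdot\big(QM2^{d/2}\big)^2=q^2\,2^{(1+p)d}.$$
The following table lists the logarithms of these three quantities, divided by $d$, in the limit $d\to\infty$. Values are rounded to six decimals.

\begin{center}
\begin{tabular}{cc|ccc}
\hline
 & & matrix side & group order & terms per label\\
$m$ & $p$ & $1+\theta$ & $3\log(2m)$ & $2(1+\theta)+1+p$\\\hline
$3$ & $2/11$ & $3.320402$ & $7.754888$ & $7.822622$\\
$4$ & $1/8$ & $3.805407$ & $9$ & $8.735813$\\
$6$ & $0$ & $4.321928$ & $10.754888$ & $9.643856$\\\hline
\end{tabular}
\end{center}

In the first row the number of terms dominates, and in the second the group order does. We mix the two rows to balance these costs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d$ be a multiple of $176$, and let
$$\cS=\cT(3,2/11,d)^{\otimes4}\otimes\cT(4,1/8,d).$$
Its group has $45$ cyclic factors, whatever the value of $d$. Four times the first row of the table plus the second row is $(17.08701\ldots,\ 40.0195\ldots,\ 40.02630\ldots)$. By \eqref{eq:Q}, $\cS$ is a scheme for $\ip{q,q,q}$ with
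\begin{equation}\label{eq:final}
\log q\ge17.0870\,d-10\log(d+1),\qquad\log\cost(\cS)\le40.0264\,d+15\log(3d+3)+45.
\end{equation}
Since $2.343\cdot17.0870>40.0348$, we can fix $d$ so that $\cost(\cS)<q^{2.343}$. Apply Corollary~\ref{cor:master} with $\Gamma=q^{2.343}$ and $e=\lceil\log_qn\rceil$. The runtime is $O(q^{2.343e})=O(n^{2.343})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
For even $d$, the scheme $\cT(6,0,d)$ is positive. It has $q=20^d$, and $800^d$ terms per label. Its cost is therefore $2^9(3d+3)^3\,1728^d$. Since $\log_{20}1728=2.4884\ldots$, the cost is less than $q^{2.489}$ for large $d$. Apply Corollary~\ref{cor:master} as before.
\end{proof}

\subsubsection*{Runtime Asymptotics}

The hidden constants are enormous, and we have not tried to reduce them. The estimates \eqref{eq:final} suffice for $d=176{,}000$, and Lemma~\ref{lem:plain} then takes a further power of the scheme. Our theorems concern the exponent, and we claim no speedup at practical sizes.

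\section{Sketch \& Solve Approximation}\label{sec:amm}

As in \cite{UW25}, we shrink the inner dimension by a random sketch and then multiply exactly. We use CountSketch \cite{CW13}, which can be applied in $O(n^2)$ time. The following bound is standard, and is proved in Appendix~\ref{app:proofs}.

\begin{lemma}[CountSketch]\label{lem:sketch}
Let $S\in\R^{n\times s}$ have independent rows, each with a single nonzero entry, which is a uniform sign in an independent uniform column. For all $\bA,\bB\in\R^{n\times n}$,
$$\E\fro{\bA SS^\top\bB-\bA\bB}^2\le\frac2s\fro{\bA}^2\fro{\bB}^2.$$
\end{lemma}

\begin{theorem}\label{thm:amm}
Let $r\ge1$, and suppose that either
\begin{enumerate}
\item[(i)] $K=2.9$, or
\item[(ii)] $K\ge4$ is a fixed integer and $r\le n^{2/(K\log(2K))}$.
\end{enumerate}
Given $\bA,\bB\in\R^{n\times n}$, one can compute in $O(rn^2)$ time, using only CountSketch and convolution formulas, a random matrix $\bC$ with
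$$\E\fro{\bC-\bA\bB}^2\le\frac{2}{r^K}\fro{\bA}^2\fro{\bB}^2.$$
\end{theorem}
\begin{proof}
In case (i), if $r^{K}\ge n$ then $n^{2.343}\le rn^2$, and we compute $\bA\bB$ exactly by Theorem~\ref{thm:main}. In all remaining cases, $s=\lceil r^K\rceil\le n$. We output $\bC=(\bA S)(S^\top\bB)$, which has the required error by Lemma~\ref{lem:sketch}. It remains to compute this product, of shape $\ip{n,s,n}$, in $O(n^2s^{1/K})$ time.

(i) Split the product into $\lceil n/s\rceil^2$ products of $s\times s$ matrices. By Theorem~\ref{thm:main} they take $O(n^2s^{0.343})$ time, and $0.343<1/2.9$.

(ii) Take $m=K$ and $p=1/(2m-1)$, so that $\theta=\log(2m-1)$. Let $d$ be a multiple of $2(2m-1)$. One rotation of $\cB(m,p,d)$ is a scheme $\cS$ for $\ip{Q,M,Q}$. We have
$$(2m-1)\,2^p\le(2m-1)(1+p)=2m,\qquad\sqrt{8(2m-1)}\le2m,$$
where the last inequality uses $m\ge4$. By Lemma~\ref{lem:basic} and \eqref{eq:Q}, each table of $\cS$ has at most $(2m)^d$ terms per label. Hence
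$$\cost(\cS)=8(3d+3)(2m)^d\le24(d+1)^3\,Q^2M^{\beta},\qquad\beta=\log\frac{2m}{2m-1}\le\frac1{(2K-1)\ln2}<\frac1K.$$
Fix $d$ so that $\cost(\cS)<Q^2M^{1/K}$. By Corollary~\ref{cor:master}, the product $\ip{Q^e,M^e,Q^e}$ takes $O(Q^{2e}M^{e/K})$ time.

Let $e\ge1$ be least with $M^e\ge s$, so that $M^e=O(s)$. Since $Q\le M^{\log(2K)/2}$, the bound on $r$ gives $Q^e=O(r^{K\log(2K)/2})=O(n)$. So $\bC$ splits into $\lceil n/Q^e\rceil^2=O(n^2/Q^{2e})$ blocks, each of which is a product of shape at most $\ip{Q^e,M^e,Q^e}$. The total time is $O(n^2M^{e/K})=O(n^2s^{1/K})$.
\end{proof}

\begin{remark}
The usual median trick gives the same error, up to a constant factor, with high probability in $\tilde O(rn^2)$ time. One makes $O(\log n)$ independent runs and returns the output whose median distance to the other outputs is smallest. There is no conflict with the $\Omega(1/r)$ lower bound of \cite{UW25}, which concerns embeddings that place each entry once.
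\end{remark}

\section{A Lower Bound for STPP Algorithms}\label{sec:stpp}

\begin{definition}[STPP \cite{CKSU05}]
Triples $(S_i,T_i,U_i)$ of nonempty subsets of a finite abelian group $G$ have the \emph{STPP} if, for all $s\in S_i$, $s'\in S_j$, $t\in T_j$, $t'\in T_k$, $u\in U_k$, $u'\in U_i$, the equation
$$(s-s')+(t-t')+(u-u')=0$$
forces $i=j=k$ and $(s,t,u)=(s',t',u')$.
\end{definition}

Given such triples, one convolution in $G$ computes independent products of shapes $\ip{|S_i|,|T_i|,|U_i|}$. An \emph{STPP algorithm} computes products of submatrices of $\bA$ and $\bB$ in this way, using convolutions in abelian groups $G_1,G_2,\dots$, and adds them up to obtain $\bA\bB$. The algorithm of \cite{UW25} has this form.

We use the following result of \cite[Theorem~5.5]{CKSU05}. If triples in an abelian group $G$ have the STPP, and $\nu_i=|S_i||T_i||U_i|$, then
\begin{equation}\label{eq:cksu}
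\sum_i\nu_i^{\omega/3}\le|G|.
\end{equation}
The quantity that matters for an STPP algorithm is the total volume $\sum_i\nu_i$, which is also studied by Pratt \cite{Pra23}.

\begin{theorem}\label{thm:stpp}
Every STPP algorithm for $n\times n$ matrices satisfies $\sum_t|G_t|\ge n^{9/(6-\omega)}$.
\end{theorem}
\begin{proof}
Consider one convolution, in a group $G$. The map $(s,t,u)\mapsto s+t+u$ is injective on $S_i\times T_i\times U_i$, so $\nu_i\le|G|$, as observed in \cite{CU03}. Together with \eqref{eq:cksu}, this gives
$$\sum_i\nu_i\le|G|^{1-\omega/3}\sum_i\nu_i^{\omega/3}\le|G|^{2-\omega/3}.$$
A block product of volume $\nu_i$ contains at most $\nu_i$ of the $n^3$ monomials of $\bA\bB$, and every monomial must occur in some block product. Since $2-\omega/3\ge1$,
$$n^3\le\sum_t|G_t|^{2-\omega/3}\le\Big(\sum_t|G_t|\Big)^{2-\omega/3}.$$
Rearranging proves the theorem.
\end{proof}

So STPP algorithms with exponent $\tau$ would give $\omega\le6-9/\tau$, which is less than $2.16$ for $\tau=2.343$. The algorithm of Theorem~\ref{thm:main} is not an STPP algorithm. Unwanted products do reach the coefficients that it reads, and they cancel by Lemma~\ref{lem:digits}(b).

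\section{Towards Optimal and Practical Convolution Algorithms}

A convolution formula of size $L$ gives a bilinear algorithm with fewer than $2L$ multiplications. The best exponent of convolution formulas therefore lies between $\omega$ and $2.343$, and we do not know whether it equals $\omega$. By Corollary~\ref{cor:master}, reaching $9/4$ would follow from schemes for $\ip{q,q,q}$ of cost $q^{9/4+o(1)}$. A bound on tensor rank is not enough for this, because the cost also counts the terms in the tables. It is also open whether subtractions are needed for the best exponent.

The question of \cite{UW25} about realistic matrix sizes remains open as well. A single two-channel digit is small. Our large constants come from separating the labels and from making the scheme plain. For AMM, it may be possible to use cheaper versions of these steps and treat the remaining collisions as noise.

\appendix
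\section{The Single-Convolution Algorithm}\label{app:algorithm}

We use the notation of Lemma~\ref{lem:chain}. The plain scheme is fixed once and for all. The paths depend only on $\ell$, so listing them involves no entries of $\bA$ or $\bB$.

\begin{algorithm}[H]
\caption{Matrix multiplication from a plain scheme $(\bU,\bV,\bW)$}
\begin{algorithmic}[1]
\Require An $n_1^\ell\times n_2^\ell$ matrix $\bA$ and an $n_2^\ell\times n_3^\ell$ matrix $\bB$.
\Ensure $\bC=\bA\bB$.
\State Set $P_\bA$, $P_\bB$ and $\bC$ to zero
\For{each path in $\bU$, with indices $(\bi,\bj)$, channel $c$ and position $\bx$}
\State $[X^{\phi(\bx)+cD}]P_\bA\gets\bA_{\bi,\bj}$ \Comment{No coefficient is written twice}
\EndFor
\For{each path in $\bV$, with indices $(\bj,\bk)$, channel $c$ and position $\by$}
\State $[X^{\phi(\by)+cMD}]P_\bB\gets\bB_{\bj,\bk}$
\EndFor
\State Compute $P=P_\bA P_\bB$ by FFT
\For{each path in $\bW$, with indices $(\bk,\bi)$, channel $c$, position $\bz$ and sign $\epsilon$}
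\State $\bC_{\bi,\bk}\gets\bC_{\bi,\bk}+\epsilon\sum_{e\in E(-\bz)}[X^{e+c(M+1)D}]P$
\EndFor
\State \Return $\bC$
\end{algorithmic}
\end{algorithm}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Suppose row $j$ of $S$ has the sign $\epsilon_j$ in column $\pi(j)$. Let $\alpha_j$ be the $j$-th column of $\bA$, and let $\beta_j$ be the $j$-th row of $\bB$. Then
$$\bA SS^\top\bB-\bA\bB=\sum_{j<j'}\epsilon_j\epsilon_{j'}\,\mathbf 1[\pi(j)=\pi(j')]\,(\alpha_j\beta_{j'}+\alpha_{j'}\beta_j).$$
The products $\epsilon_j\epsilon_{j'}$ for $j<j'$ are orthonormal and independent of $\pi$, and $\Pr[\pi(j)=\pi(j')]=1/s$. So the expected squared Frobenius norm equals
$$\frac1s\sum_{j<j'}\fro{\alpha_j\beta_{j'}+\alpha_{j'}\beta_j}^2\le\frac2s\sum_{j\ne j'}\|\alpha_j\|_2^2\,\|\beta_{j'}\|_2^2\le\frac2s\fro{\bA}^2\fro{\bB}^2,$$
as claimed.
\end{proof}

\end{document}
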